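\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Limits of Derandomization in Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerber and Bornn proved that simulated annealing on $[0,1]^d$ converges almost surely, under mild conditions, when its proposals are driven by a $(t,d)$-sequence whose digits beyond a fixed position $R$ are randomized. They could remove the randomization ($R=\infty$) only for $d=1$. We show that for $d\geq2$ their theorem is false with $R=\infty$, whichever $(t,d)$-sequence is used. For the Sobol' and Faure sequences in their natural order, it is already false when $R=R_n$ tends to infinity with the iteration number, however slowly. For the same sequences and $d\geq3$, the deterministic algorithm can stall forever on a quadratic objective with a strictly positive $C^\infty$ proposal density. The kernels in these examples are built for the purpose, and $C^\infty$ cannot be replaced by analytic: these sequences give convergence in every dimension if the objective and the positive proposal density are real analytic and the temperatures satisfy $T_n\log n\to0$.
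\end{abstract}

\section{Introduction}

Simulated annealing (SA) looks for the maximum of a function $\varphi$ by proposing moves from the current point and rejecting those that lose too much, relative to a decreasing temperature. On a bounded domain, with a proposal density bounded away from zero, its convergence is classical \citep{Belisle}. \citet{GB17} suggested computing the proposals from a quasi-Monte Carlo (QMC) sequence, and reported large gains for the resulting algorithm, QMC-SA.

Their experiments use the Sobol' sequence without randomization. Their main theorem, on the other hand, requires that the digits of each input point beyond a fixed position $R$ be random. Any finite $R$ will do, but the deterministic case $R=\infty$ is covered only in dimension one. The extension to time-varying kernels in \citet{GB18} has the same restriction. Neither paper decides whether the multivariate algorithm really needs the random digits.

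We show that, under the assumptions of \citet{GB17}, it does. We also determine how much regularity makes them unnecessary. For cooling schedules with $T_n\log n\to0$, our results are the following.
\begin{enumerate}
\item For $d\geq2$ and every $(t,d)$-sequence, deterministic QMC-SA fails for some continuous positive proposal density. The objective can be a strictly concave quadratic (Theorem~\ref{thm:all}).
\item For $d\geq2$, the Sobol' or Faure sequence, and any $R_n\to\infty$, almost sure convergence fails for some kernel and objective that meet the assumptions of \citet{GB17} (Theorem~\ref{thm:noise} and Corollary~\ref{cor:R}).
\item For $d\geq3$ and the same sequences, deterministic QMC-SA fails for a quadratic objective and a positive $C^\infty$ proposal density (Theorem~\ref{thm:smooth}).
\item For the same sequences it converges, in every dimension, when the objective and the positive proposal density are real analytic (Theorem~\ref{thm:tame}).
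\end{enumerate}
In the last three statements the sequences are taken in their natural order, not in Gray code order. In all our counterexamples the failure occurs from a set of starting points of positive measure, and the algorithm never even proposes a nearly optimal point. Keeping the best value seen so far therefore does not help.

It is well known that the usual QMC sequences are unsuitable for driving Markov chains. Consistency results for ergodic averages rely on complete uniform distribution \citep{Chentsov,OT,CDO}, a property that the van der Corput sequence lacks. This does not settle our question, since optimization asks for much less than correct averages. Indeed, univariate QMC-SA converges with the van der Corput sequence \citep[Theorem~2]{GB17}.

The difficulty in building a counterexample is that the algorithm cannot be trapped at a point: if it stood still, its proposals would fill the domain. It has to keep moving, and its moves have to approach a level set of measure zero. The current state must therefore predict one real coordinate of a future input. We construct three predictors, from familiar ingredients. Two store a sequence of symbols in the state, as in symbolic dynamics \citep[see, e.g.,][]{Moore}. The other recovers a hidden state from past observations through a stable linear filter, in the spirit of \citet{Takens} and \citet{KK}. The convergence theorem shows, by a dimension count, that analytic maps cannot keep making such predictions.

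Section~\ref{sec:prel} fixes the notation and recalls the algorithm. Section~\ref{sec:neg} presents the non-convergence results and Section~\ref{sec:pos} the convergence theorem. Section~\ref{sec:ex} applies them to explicit objectives and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Throughout, $\setX=[0,1]^d$ and $\varphi:\setX\to\R$ is continuous, with maximum $\varphi^*$ and level sets $\setX_l=\{\bx:\varphi(\bx)=l\}$. We write $x_{1:i}=(x_1,\dots,x_i)$, and $x_{-i}$ for $\bx$ without its $i$-th coordinate. Distances are in the supremum norm, $(A)_\delta$ is the closed $\delta$-neighbourhood of $A$ in $\setX$, and $\lambda_d$ is Lebesgue measure. The condition imposed on the objective by \citet{GB17} is:
\begin{itemize}
\item[(M)] The Minkowski contents $\lim_{\delta\downarrow0}\delta^{-1}\lambda_d((\setX_l)_\delta)$ exist and are bounded over $l<\varphi^*$.
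\end{itemize}

We call a Markov kernel $K$ on $\setX$ \emph{regular} if it has a continuous, strictly positive density $K(\by|\bx)$ on $\setX^2$. This is equivalent to their Assumptions $(A_1)$--$(A_2)$. The Rosenblatt transformation $F_K(\bx,\by)$ has as $i$-th component the conditional distribution function of $y_i$ given $y_{1:i-1}$ under $K(\bx,\cdot)$. For a regular kernel, $(\bx,\by)\mapsto(\bx,F_K(\bx,\by))$ is a continuous bijection of $[0,1]^{2d}$. Hence the inverse in the second argument, $F_K^{-1}(\bx,\bu)$, is jointly continuous.

\subsection{Quasi-Monte Carlo simulated annealing}\label{sub:alg}

Fix a base $b\geq2$ and let $I_{a,k}=\{ab^k,\dots,(a+1)b^k-1\}$. An elementary box is a product of intervals $[cb^{-r},(c+1)b^{-r})\subseteq[0,1)$ with integers $c,r\geq0$. A sequence $(\bu^n)_{n\geq0}$ in $[0,1)^d$ is a \emph{$(t,d)$-sequence} if, for all $a\geq0$ and $k\geq t$, each elementary box of volume $b^{t-k}$ contains exactly $b^t$ of the points $\bu^n$, $n\in I_{a,k}$ \citep[Chapter~4]{DP}. We call this the net property. It implies that the visits to any nonempty open subset of the cube have bounded gaps.

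Given $\bx^0\in\setX$ and deterministic \emph{thresholds} $\epsilon_n\geq0$, we study the recursion
\begin{equation}\label{eq:alg}
\by^n=F_K^{-1}(\bx^{n-1},\bu^n),\qquad
\bx^n=\begin{cases}\by^n&\text{if }\varphi(\by^n)\geq\varphi(\bx^{n-1})-\epsilon_n,\\ \bx^{n-1}&\text{otherwise,}\end{cases}\qquad n\geq1.
\end{equation}
Deterministic QMC-SA with temperatures $T_n>0$ is the case $\epsilon_n=T_n\log(1/v^n)$, where $(v^n)_{n\geq0}$ is a $(0,1)$-sequence with $v^0=0$. The net property gives $v^n\geq1/(bn)$, so that
\[
0<\epsilon_n\leq T_n\log(bn).
\]
Thus $\epsilon_n\to0$ whenever $T_n\log n\to0$. The recursion also covers threshold accepting.

For finite $R$, let $\bu_R^n$ be uniform on the elementary cube of side $b^{-R}$ that contains $\bu^n$, independently over $n$. Theorem~1 of \citet{GB17} states that QMC-SA with input $(\bu_R^n)$ satisfies $\varphi(\bx^n)\to\varphi^*$ almost surely, provided that $K$ is regular, (M) holds and $\sum_nT_n\log n<\infty$.

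\subsection{Triangular sequences}

Let $b$ be prime. In a digital sequence with generating matrices $C_1,\dots,C_d$ over $\mathbb{F}_b$, the digits of $u_i^n$ are obtained by applying $C_i$ to the digits of $n$, listed from the least significant one.

\begin{definition}
A digital $(t,d)$-sequence is \emph{triangular} if its generating matrices are upper triangular with unit diagonal and one of them, $C_j$, is the identity.
\end{definition}

The letter $j$ always denotes this coordinate. The Sobol' sequence, with any admissible direction numbers, and the Faure sequence are triangular with $j=1$; see \citet[Chapter~8]{DP} and \citet{FL}.

For a triangular sequence, $\bu^1=(1/b,\dots,1/b)$ and $\bu^n\in(0,1)^d$ for all $n\geq1$. With $\oplus$ denoting digitwise addition modulo $b$,
\begin{equation}\label{eq:block}
\bu^{ab^k+r}=\bu^{ab^k}\oplus\bu^r\quad\text{and}\quad\bu^r\in b^{-k}\Z^d,\qquad 0\leq r<b^k.
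\end{equation}
So the points indexed by $I_{a,k}$ are congruent modulo $b^{-k}\Z^d$. If $\bu^{ab^k}\in[0,b^{-k})^d$, then $\oplus$ in \eqref{eq:block} is ordinary addition.

Coordinate $j$ is the van der Corput sequence $u_j^n=\rho(n)$, where $\rho(\sum_{k\geq0}n_kb^k)=\sum_{k\geq0}n_kb^{-k-1}$. The same formula defines a continuous function on the $b$-adic integers $\Z_b$. Let $\nu$ be the $b$-adic valuation, with $\nu(0)=\infty$. Then, for $0\leq r<b^k$,
\begin{equation}\label{eq:vdc}
\rho(ab^k+r)=\rho(r)+b^{-k}\rho(a),\qquad
\Delta(a):=\rho(a)-\rho(a-1)=(1+1/b)\,b^{-\nu(a)}-1.
\end{equation}
The second identity describes the von Neumann--Kakutani transformation \citep[see][Section~2.5]{FKP}.

\section{Non-convergence results}\label{sec:neg}

\subsection{Preliminary results}

We specify kernels through their inverse Rosenblatt transformations. Let $O$ be open in $\setX$. A map $G:O\times[0,1]^d\to\setX$ is \emph{admissible} if, for each $i$,
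\begin{itemize}
\item $G_i$ depends only on $(\bx,u_{1:i})$, and equals $0$ at $u_i=0$ and $1$ at $u_i=1$;
\item $G_i$ and $\partial G_i/\partial u_i$ are jointly continuous, and $\partial G_i/\partial u_i>0$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Let $A_1,\dots,A_k$ be disjoint compact subsets of $\setX$, and let $G^{(r)}$ be admissible on a neighbourhood of $A_r$. Then there is a regular kernel with $F_K^{-1}(\bx,\cdot)=G^{(r)}(\bx,\cdot)$ for all $r$ and all $\bx\in A_r$. If the maps $G^{(r)}$ are $C^\infty$, the density of $K$ can be taken $C^\infty$ on $\setX^2$.
\end{lemma}

\begin{proof}
Shrink the neighbourhoods so that they are disjoint, and use the map $(\bx,\bu)\mapsto\bu$ on the complement of $\bigcup_rA_r$. Convex combinations preserve admissibility. A smooth partition of unity in $\bx$ therefore gives an admissible $G$ on all of $\setX$ with the prescribed restrictions.

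The map $(\bx,\bu)\mapsto(\bx,G(\bx,\bu))$ is a homeomorphism of $[0,1]^{2d}$, and a diffeomorphism if $G$ is $C^\infty$. Let $K(\bx,\cdot)$ be the law of $\by=G(\bx,\bu)$ for uniform $\bu$. Since $y_{1:i-1}$ and $u_{1:i-1}$ determine each other, the conditional quantile function of $y_i$ is $G_i(\bx,u_{1:i-1},\cdot)$. Hence $G=F_K^{-1}$, and the density at $G(\bx,\bu)$ is $\prod_i(\partial G_i/\partial u_i)^{-1}$.
\end{proof}

Two families of scalar maps will suffice. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta\in(0,1)$, $c\in[0,1-\eta]$ and $0<\gamma\leq w^-\leq w^+\leq1-\gamma$, the function
\[
u\mapsto\eta u+c\,\chi\Big(1+\frac{u-w^-}{\gamma}\Big)+(1-\eta-c)\,\chi\Big(\frac{u-w^+}{\gamma}\Big)
\]
fixes $0$ and $1$, has derivative at least $\eta$, and is smooth in all its arguments. The value of $\gamma$ will be fixed in each proof. Taking $w^-=\gamma$ and $w^+=1-\gamma$ gives a map $Q_\eta$ with
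\begin{equation}\label{eq:Q}
Q_\eta(u;c)=\eta u+c\qquad\text{for }u\in[\gamma,1-\gamma].
\end{equation}
Taking $w^\pm=w$ and $c=y-\eta w$, where $y\in[\eta,1-\eta]$, gives a map $P_\eta$ with
\begin{equation}\label{eq:P}
P_\eta(w;w,y)=y,\qquad P_\eta(u;w,y)\notin(\eta,1-\eta)\quad\text{if }|u-w|\geq\gamma.
\end{equation}
Thus $P_\eta$ sends an expected input to a chosen target, and sends distant inputs near the boundary. The next lemma lets us tell the expected input from those that precede it.

\begin{lemma}\label{lem:sep}
Fix $m\geq1$. Let $J_a$ consist of the last $b^{m-1}$ indices of $I_{a,m}$, and let $J_{-1}=\emptyset$. If $n\in J_a$, $n'\in J_{a-1}\cup I_{a,m}$ and $n'\neq n$, then $|\rho(n)-\rho(n')|\geq b^{-m-2}$.
\end{lemma}

\begin{proof}
If $n'\in I_{a,m}$, the difference is a nonzero multiple of $b^{-m}$. If $n'\in J_{a-1}$, then $n$ and $n'$ have the same digit in position $b^{m-1}$, so \eqref{eq:vdc} gives $b^m(\rho(n)-\rho(n'))\in b\Z+\Delta(a)$. Now $\Delta(a)$ equals $1/b$ or lies in $(-1,-1/4]$. Its distance from $b\Z$ is therefore at least $b^{-2}$.
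\end{proof}

\subsection{Arbitrary $(t,d)$-sequences}

Our first result shows that no choice of sequence makes the theorem of \citet{GB17} true for $R=\infty$.

\begin{theorem}\label{thm:all}
Let $d\geq2$ and let $(\bu^n)$ be any $(t,d)$-sequence. Let $\varphi$ be continuous, and let $l',l$ satisfy
\[
\max_{\partial\setX}\varphi<l'<l<\varphi^*.
\]
Assume that $\epsilon_n\to0$, and that $\epsilon_n<l-l'$ for each $n\geq1$ at which $\bu^n$ has a zero coordinate. Then there is a regular kernel such that, from every $\bx^0$ with $\varphi(\bx^0)\leq l'$, the recursion \eqref{eq:alg} satisfies $\varphi(\by^n)\leq l$ for all $n$, and $\varphi(\bx^n)=l$ for all large $n$.
\end{theorem}

The condition on zero coordinates is empty for triangular sequences. In general it concerns at most $db^t$ indices, by the net property, so it holds once $\varphi$, $l$ and $l'$ are multiplied by a large constant.

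\begin{proof}
Let $D(\bu)$ be the distance from $\bu$ to $\partial\setX$. Choose $H$ such that any $H$ consecutive indices include one with $D(\bu^n)\geq1/4$. Choose $N$ such that $\epsilon_n<l-l'$ for $n>N$.

We define the times $n_a$ of the moves, starting from $n_0=0$. If $n_{a-1}<N$, let $n_a$ be the first $n>n_{a-1}$ with $D(\bu^n)>0$. Otherwise, let it be the first $n>n_{a-1}$ with
\[
D(\bu^n)\geq\frac1{4H}+\max_{n_{a-1}<k<n}D(\bu^k),
\]
where an empty maximum is $0$. Such an $n$ exists, because the running maximum rises from $0$ to at least $1/4$ within $H$ steps. Since $D$ is $1$-Lipschitz and the first case occurs finitely often, there is a $\gamma>0$ such that, for all $a\geq1$, we have $D(\bu^{n_a})\geq\gamma$ and
\begin{equation}\label{eq:skip}
\|\bu^n-\bu^{n_a}\|_\infty\geq\gamma,\quad\epsilon_n<l-l'\qquad\text{for }n_{a-1}<n<n_a.
\end{equation}

Let $\setS=\{\varphi\leq l'\}$, and choose $\eta>0$ with $\{D\leq\eta\}\subseteq\setS$. The compact set $\setX_l$ meets every segment from a fixed maximizer to $\partial\setX$. As $d\geq2$, it is uncountable, and so it contains a Cantor set $C$. Let $\Omega=\{0,1\}^{\mathbb{N}}$. Take a continuous surjection $\pi:\Omega\to[\gamma,1-\gamma]^d$ and a homeomorphism $\iota:\Omega^{\mathbb{N}}\to C$. Choose $\omega_a$ with $\pi(\omega_a)=\bu^{n_a}$, and put $X_a=\iota(\omega_{a+1},\omega_{a+2},\dots)$.

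For $\bx=\iota(\sigma_1,\sigma_2,\dots)\in C$, let $\bw(\bx)=\pi(\sigma_1)$ and $\Xi(\bx)=\iota(\sigma_2,\sigma_3,\dots)$. On $\setS$, let $\bw=\bu^{n_1}$ and $\Xi=X_1$. By Tietze's theorem, these maps extend continuously to $\setX$, with values in $[\gamma,1-\gamma]^d$ and $[\eta,1-\eta]^d$ respectively. Let $K$ be the kernel that Lemma~\ref{lem:glue} associates with
\[
G_i(\bx,\bu)=P_\eta\big(u_i;w_i(\bx),\Xi_i(\bx)\big),\qquad\bx\in\setX.
\]

Let $\bx^0\in\setS$. By \eqref{eq:P} and \eqref{eq:skip}, the proposals before time $n_1$ lie in $\setS$, and hence so does the state. At time $n_1$ the proposal is $X_1$, and it is accepted. Now suppose that $\bx^{n_{a-1}}=X_{a-1}$. At the times $n_{a-1}<n<n_a$ the proposals lie in $\setS$, and they are rejected because $l'<l-\epsilon_n$. At time $n_a$ the proposal is $X_a\in\setX_l$, and it is accepted. The result follows by induction.
\end{proof}

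The proof shows why dimension one is special. There, (M) forces the suboptimal level sets to be finite, so they cannot store the future of the input.

\subsection{Vanishing randomization}

The preceding construction relies on exact arithmetic, and one might hope that a small amount of noise would always destroy such a trap. The next result shows that noise tending to zero need not do so.

\begin{theorem}\label{thm:noise}
Let $d\geq2$, let $(\bu^n)$ be triangular with $j=1$, and let $\delta>0$. There exist a regular kernel $K$, a set $\setS$ with $\lambda_d(\setS)\geq1-\delta$, and a constant $\zeta>0$ with the following property.

Let $\zeta_n\in[0,\zeta]$ and $\epsilon_n>0$ be any two sequences tending to zero. Then there is a continuous $\varphi$ satisfying \textup{(M)}, with $\varphi^*=1$, such that for every $\bx^0\in\setS$ and every input $(\tilde\bu^n)$ in $[0,1]^d$ with $\|\tilde\bu^n-\bu^n\|_\infty\leq\zeta_n$, the recursion \eqref{eq:alg} driven by $(\tilde\bu^n)$ satisfies
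\[
\varphi(\bx^n)\to0,\qquad\sup_{n\geq1}\varphi(\by^n)\leq1/2.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:noise}.
\end{proof}

\begin{corollary}\label{cor:R}
Let $d\geq2$ and let $(\bu^n)$ be triangular with $j=1$. Let $R_n\to\infty$ and $T_n\log n\to0$. Then there are a regular kernel and a continuous objective satisfying \textup{(M)} such that QMC-SA with input $(\bu^n_{R_n})$ fails with positive probability to converge to $\varphi^*$, from every starting point in a set of positive measure. If $\min_nR_n$ exceeds a constant depending only on $(\bu^n)$, it fails with probability one.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:noise} with $\delta=1/2$, $\zeta_n=\min(\zeta,b^{-R_n})$ and the thresholds of Section~\ref{sub:alg}. The events $\|\bu^n_{R_n}-\bu^n\|_\infty\leq\zeta_n$ are independent and have positive probability. They are certain when $b^{-R_n}\leq\zeta$, which holds for all but finitely many $n$.
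\end{proof}

So every constant $R$ guarantees convergence under the assumptions of \citet{GB17}, while no sequence $R_n\to\infty$ does.

\subsection{Smooth kernels}

The kernels above are only continuous in the current state. In dimension three and higher, the deterministic algorithm can fail with a $C^\infty$ kernel. We use two conditions on levels $l'<l<\varphi^*$.
\begin{itemize}
\item[$(B_1)$] We have $\varphi<l'$ on the faces $\{x_j=0\}$ and $\{x_j=1\}$ of $\setX$.
\item[$(B_2)$] There are distinct points $\bp,\bq\in(0,1)^d$, an index $i\neq j$, and $C^\infty$ hypersurfaces $x_i=\alpha(x_{-i})$ through $\bp$ and $x_j=\beta(x_{1:j-1})$ through $\bq$, each contained in $\setX_l$ near that point.
\end{itemize}
When $j=1$, the function $\beta$ is a constant. Section~\ref{sec:ex} gives objectives that satisfy both conditions.

\begin{theorem}\label{thm:smooth}
Let $d\geq3$, let $(\bu^n)$ be triangular, let $\varphi$ be continuous and satisfy $(B_1)$--$(B_2)$, and let $\epsilon_n\to0$. Then there is a kernel with a strictly positive $C^\infty$ density on $\setX^2$ such that, from every $\bx^0$ with $\varphi(\bx^0)\leq l'$, the recursion \eqref{eq:alg} satisfies
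\[
\varphi(\by^n)\leq\varphi(\bx^n)=l<\varphi^*\qquad\text{for all }n\geq1.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:smooth}.
\end{proof}

Theorems~\ref{thm:noise} and~\ref{thm:smooth} share one device. The algorithm moves twice in succession within each block $I_{a,m}$. By \eqref{eq:block}, the two inputs agree in all digits after the $m$-th, so the second move can subtract what the first one added. Only the van der Corput coordinate then has to be predicted.

\section{Convergence for analytic kernels}\label{sec:pos}

We now show that Theorem~\ref{thm:smooth} has no analytic counterpart. The natural setting is an o-minimal expansion of the real field \citep{vdD98}. This is a family of subsets of the spaces $\R^p$, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. A map is definable if its graph is. In the o-minimal structure $\R_{\mathrm{an}}$, the restriction to a closed cube of any function analytic near that cube is definable \citep{vdD86}.

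\begin{theorem}\label{thm:tame}
Let $d\geq1$, let $(\bu^n)$ be triangular, and let $K$ be regular. Let $\varphi$ be continuous, with $\setX_l$ of empty interior for every $l<\varphi^*$. Assume that $\varphi$ and $F_K$ are definable in the same o-minimal structure. If $\epsilon_n\to0$, then the recursion \eqref{eq:alg} satisfies $\varphi(\bx^n)\to\varphi^*$ from every starting point.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:tame}.
\end{proof}

\begin{corollary}\label{cor:an}
Let $\varphi$ be real analytic near $\setX$, and let $K$ have a density that is positive and real analytic near $\setX^2$. If $T_n\log n\to0$, then deterministic QMC-SA with a triangular sequence satisfies $\varphi(\bx^n)\to\varphi^*$ from every starting point.
\end{corollary}

\begin{proof}
Each component of $F_K$ is a ratio of integrals of the density, with positive denominator, and so is analytic near $\setX^2$. Hence $F_K$ and $\varphi$ are definable in $\R_{\mathrm{an}}$. The level sets of $\varphi$ have empty interior unless $\varphi$ is constant, in which case there is nothing to prove.
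\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: A quadratic objective}

Let $d\geq3$, use the Sobol' sequence with $\epsilon_n\to0$, and let
\[
\varphi(\bx)=(4x_1-1)(2+x_2-4x_1).
\]
Then $\varphi^*=1$, and $\varphi\leq-2$ on the faces $x_1=0$ and $x_1=1$. The zero set consists of the hyperplanes $x_1=1/4$ and $x_2=4x_1-2$. So $(B_1)$--$(B_2)$ hold with $l=0$ and any $l'\in(-2,0)$.

The set $\{\varphi<0\}$ has measure $5/8$. Taking $l'$ near $0$, we obtain a $C^\infty$ kernel for which $\varphi(\bx^n)=0$ for all $n\geq1$, from more than half of the starting points. With any positive analytic density, $\varphi(\bx^n)\to1$ from all of them.

\subsection{Example 2: Unimodal objectives}

Local maxima play no part in the failure. Let $\mathbf{c}$ be the centre of the cube. A large positive multiple of $-\|\bx-\mathbf{c}\|_2^2$ satisfies (M) and the hypotheses of Theorem~\ref{thm:all}. The concave function $-\|\bx-\mathbf{c}\|_\infty$ satisfies $(B_1)$--$(B_2)$ for all $-1/2<l'<l<0$.

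Suppose now that $d\geq3$ and that the van der Corput coordinate is placed last, so that $j=d$. Then Theorem~\ref{thm:smooth} applies to \emph{every} $C^\infty$ objective with $\max_{\partial\setX}\varphi<\varphi^*$. Indeed, Sard's theorem gives a regular value $l$ between these two numbers, and $\setX_l$ is then a compact hypersurface in $(0,1)^d$. For $\bp$ and $\bq$ we take points of $\setX_l$ that maximize $x_1$ and $x_d$, respectively.

\subsection{Example 3: Random walk proposals}

Products of truncated Gaussian or Cauchy densities, with the current state as location parameter, are positive and analytic near $\setX^2$. The bivariate test function of \citet[Section~6.1]{GB17} is analytic as well. Corollary~\ref{cor:an} thus gives convergence for that function and both kernels, when the proposals use the Sobol' sequence in natural order and $T_n\log n\to0$.

\section{Conclusion}\label{sec:conc}

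For $d\geq2$, the random digits in the theorem of \citet{GB17} cannot be removed for any $(t,d)$-sequence, and for the Sobol' and Faure sequences they cannot be phased out at any rate. For these two sequences, analyticity of the kernel and the objective can replace them, whereas infinite differentiability cannot when $d\geq3$.

Several questions remain. We do not know whether a $C^\infty$ kernel can fail on a polynomial objective with the Sobol' sequence when $d=2$. Our kernels are not random walks, and we do not know whether a truncated Gaussian kernel can fail under (M) for some $(t,d)$-sequence. It would also be interesting to locate the transition between Theorems~\ref{thm:smooth} and~\ref{thm:tame} within the Gevrey classes.

\appendix

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

The next van der Corput point is a discontinuous function of the current one. We first show that it is a continuous function of a discounted sum of past increments. For $\omega\in\Z_b$, let $h(\omega)=\sum_{i\geq0}4^{-i}\Delta(\omega-i)$. Then $h$ is continuous, $|h|\leq4/3$, and
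\begin{equation}\label{eq:filter}
h(\omega)=\tfrac14h(\omega-1)-\rho(\omega-1)+\rho(\omega).
\end{equation}

\begin{lemma}\label{lem:filter}
There are continuous functions $\Gamma,\Pi:\R\to[0,1]$, with $\Gamma$ nondecreasing, such that $\Gamma(h(\omega))=\rho(\omega)$ and $\Pi(h(\omega))=\rho(\omega+1)$ for all $\omega\in\Z_b$.
\end{lemma}

\begin{proof}
Suppose that $\omega$ and $\omega'$ share their first $k$ digits and that the next digit of $\omega$ is the smaller one. Then $\rho(\omega)\leq\rho(\omega')$. Let $r\in I_{0,k+1}$ be the residue of $\omega$ modulo $b^{k+1}$; it is smaller than that of $\omega'$. Put
\[
c_i=b^{-\nu(\omega'-i)}-b^{-\nu(\omega-i)}.
\]
Since $\omega\equiv\omega'$ modulo $b^k$, the two valuations are either equal or both at least $k$. Hence $|c_i|\leq b^{-k}$. For $i<r$ both valuations are at most $k$, so $c_i=0$. Also $c_r\geq b^{-k}-b^{-k-1}\geq b^{-k}/2$. By \eqref{eq:vdc},
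\[
h(\omega')-h(\omega)\geq(1+1/b)\,4^{-r}b^{-k}\big(\tfrac12-\tfrac13\big)>0.
\]
So $h$ is a homeomorphism onto a compact set, on which $\rho\circ h^{-1}$ is nondecreasing. This defines $\Gamma$ and $\Pi$ on that set. Extend them linearly across its gaps, and by constants beyond its endpoints.
\end{proof}

It suffices to treat $d=2$. For larger $d$, we take $G_i(\bx,\bu)=u_i$ for $i>2$ and let $\varphi$ ignore these coordinates.

\paragraph{Step 1: Candidate times.}
Let $m=t+7$ and $\gamma=b^{-m-2}$, and let $J_a$ be as in Lemma~\ref{lem:sep}. Put $E=[b^{-3},2b^{-3})$. Call $n\in J_a$ a \emph{candidate} if $u_1^n\in E$, that is, if $n\equiv b^2$ modulo $b^3$. Call it \emph{good} if also $u_2^n\in E$. By the net property, every $J_a$ contains a good candidate.

Let $\mathcal{R}$ be the set of candidates in $J_0$. Those in $J_a$ are then $n=ab^m+r$ with $r\in\mathcal{R}$. For such an $n$ we have $n+1\in J_a$, and \eqref{eq:block} with $k=1$ gives
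\begin{equation}\label{eq:pair}
\bu^{n+1}=\bu^n+(1/b,1/b)\qquad\text{if }u_2^n<1/b.
\end{equation}

\paragraph{Step 2: The level sets.}
Take $\theta\in(0,\gamma/8]$, and put $\eta=\theta/2$ and $\mu=b^{-m}\eta$. Let $A(v)=1/4+v/2$. For $r\in\mathcal{R}$, define
\[
z_r=A(\rho(r)),\qquad B_r=\{z_r\}\times A\big([b^{-3}/2,\,3b^{-3}]\big),\qquad B=\bigcup_{r\in\mathcal{R}}B_r.
\]
Fix $r_0\in\mathcal{R}$ and let $p=z_{r_0}+\gamma/4$. We use the coordinates
\[
s=(x_1-p)/\mu,\qquad g=(x_2-1/2)/\mu.
\]
Let $\Sigma$ be the vertical strip $\{-1\leq s\leq3\}$ in $\setX$. The $z_r$ are at least $2\gamma$ apart, so $\Sigma$ and the rectangles $(B_r)_\theta$ are disjoint. Let $V$ be their union. The first coordinate of every point of $V$ is within $3\gamma/8$ of some $z_r$. We choose $\theta$ so small that $\lambda_2(V)<\delta$, and let $\setS$ be a compact subset of $\setX\setminus V$ of measure at least $1-\delta$.

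Define a continuous function $\varphi_0$ as follows.
\begin{itemize}
\item On $\Sigma$, for each $g$, it interpolates linearly in $s$ between the values $-1,0,1,-1$ at $s=-1,\Gamma(g),2,3$.
\item On $(B)_\theta$, it equals $-\dist(\bx,B)/\theta$.
\item Outside $V$, it equals $-1-\dist(\bx,V)$.
\end{itemize}
Each level set of $\varphi_0$ consists of a bounded number of axis-parallel segments and, disjoint from them, at most one curve $x_1=k(x_2)$ with $k$ continuous and nondecreasing on $[0,1]$. For small $\varepsilon$, the $\varepsilon$-neighbourhood of this curve has area
\[
\int_0^1\Big[k\big(\min(v+\varepsilon,1)\big)-k\big(\max(v-\varepsilon,0)\big)+2\varepsilon\Big]\,\mathrm{d}v
=2\varepsilon\big(1+k(1)-k(0)\big)+o(\varepsilon).
\]
Hence $\varphi_0$ satisfies (M). So does $f\circ\varphi_0$, for every continuous and strictly increasing $f$.

For $a\geq0$, let $X_a$ be the point with $(s,g)=(\rho(a-1),h(a-1))$, where $a-1$ is read in $\Z_b$. By Lemma~\ref{lem:filter}, $\varphi_0(X_a)=0$.

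\paragraph{Step 3: The kernel.}
On $\setS$, let $G_i=Q_\eta(u_i;X_{0,i}-\eta/b)$ for $i=1,2$. On the rectangle $\mathcal{W}=\{-1\leq s\leq2,\ |g|\leq2\}\subset\Sigma$, let
\begin{equation}\label{eq:GA}
G_1=Q_{1/2}\big(u_1;\tfrac14-\tfrac12b^{-m}\Pi(g)\big),\qquad
G_2=Q_{1/2}\big(u_2;\tfrac14-\mu(g/4-s)\big).
\end{equation}
On $(B_r)_\theta$, let
\begin{equation}\label{eq:GB}
\begin{split}
G_1&=Q_\eta\big(u_1;\,p-\eta(\rho(r)+1/b)\big),\\
G_2&=Q_{1/2}\big(u_2;\,\tfrac34-\tfrac1{2b}-x_2+\eta(u_1-\rho(r)-1/b)\big).
\end{split}
\end{equation}
The last offset lies between $1/16-2\theta$ and $1/2-1/(2b)+2\theta$, hence in $(0,1/2)$. The other offsets are also strictly inside their permitted ranges. So these maps are admissible near the sets on which they are prescribed, and Lemma~\ref{lem:glue} gives a regular kernel $K$.

\paragraph{Step 4: Error bounds.}
Replacing $\zeta_n$ by $\sup_{k\geq n}\zeta_k$ and putting $\zeta_0=\zeta$, we may assume that $(\zeta_n)_{n\geq0}$ is nonincreasing. Let $C=5b^m+1/\mu$, and define
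\[
e_0=C\zeta,\qquad e_{a+1}=e_a/4+C\zeta_{ab^m}.
\]
Then $e_a\leq2C\zeta$ and $e_a\to0$. Call a point an \emph{$a$-state} if
\[
4|s-\rho(a-1)|+|g-h(a-1)|\leq e_a.
\]
The functions $\Pi$ and $\varphi_0$ are uniformly continuous. We can therefore fix $\zeta\leq\mu$, independently of $(\zeta_n)$ and $(\epsilon_n)$, so small that all $a$-states lie in $\mathcal{W}$ and the following holds. There are sequences $\kappa_a\in(0,\theta/4]$ and $\beta_a\in(0,1/2]$, tending to zero, such that
\begin{itemize}
\item $|\Pi(g)-\rho(a)|\leq\kappa_a$ on $a$-states, and $\zeta_n\leq\kappa_a$ for $n\in J_{a-1}\cup I_{a,m}$;
\item $|\varphi_0|\leq\beta_a$ on $a$-states and on $(a+1)$-states, and $\kappa_a/\theta\leq\beta_a$.
\end{itemize}

Let $\bx$ be an $a$-state with coordinates $(s,g)$. Let $n\geq1$ belong to $J_{a-1}\cup I_{a,m}$, and let $\by=F_K^{-1}(\bx,\tilde\bu^n)$. We claim the following.
\begin{enumerate}
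\item[(i)] If $n$ is not a candidate in $J_a$, then $\by\notin V$.
\item[(ii)] If $n=ab^m+r$ is a candidate, then $\by\in(B_r)_\theta$ or $\by\notin V$. If $n$ is good, then $\by\in(B_r)_\theta$ and $\varphi_0(\by)\geq-\beta_a$.
\item[(iii)] If $n=ab^m+r$ is a candidate and $\by\in(B_r)_\theta$, then $F_K^{-1}(\by,\tilde\bu^{n+1})$ is an $(a+1)$-state.
\end{enumerate}

For $r\in\mathcal{R}$, put $w_r=\rho(r)+b^{-m}\rho(a)\in E$. The map $G_1(\bx,\cdot)$ in \eqref{eq:GA} is increasing, has slope $1/2$ on $[w_r-\gamma,w_r+\gamma]$, and sends $w_r$ to within $\kappa_a/2$ of $z_r$. In case (i), Lemma~\ref{lem:sep} gives $|\tilde u_1^n-w_r|\geq\gamma-\kappa_a$ for every $r$. Hence $|y_1-z_r|\geq\gamma/2-\kappa_a>3\gamma/8$ for every $r$, and so $\by\notin V$.

In case (ii) we have $|y_1-z_r|\leq\kappa_a$, which gives the first assertion. Moreover, $G_2(\bx,\cdot)$ differs from $A(u_2)$ by at most $3\mu$ for $u_2\in[\gamma,1-\gamma]$. If $n$ is good, it follows that $y_2\in A([b^{-3}/2,3b^{-3}])$. Thus $\dist(\by,B_r)\leq\kappa_a$, which gives the second assertion.

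In case (iii), the same bound on $G_2$, its monotonicity, and the inequality $3b^{-3}\leq3/(4b)$ show that $\gamma<\tilde u_2^n<7/(8b)$. So \eqref{eq:pair} applies, and both $\tilde\bu^n$ and $\tilde\bu^{n+1}$ lie in $[\gamma,1-\gamma]^2$. By \eqref{eq:Q}, \eqref{eq:GA} and \eqref{eq:GB}, the new point has coordinates
\[
s'=b^m\big(\tilde u_1^{n+1}-\rho(r)-1/b\big),\qquad
g'=\frac g4-s+s'+\frac{\tilde u_2^{n+1}-\tilde u_2^n-1/b}{2\mu}.
\]
Thus $|s'-\rho(a)|\leq b^m\zeta_{ab^m}$, and the last fraction is at most $\zeta_{ab^m}/\mu$ in absolute value. Subtracting \eqref{eq:filter} with $\omega=a$ gives
\[
4|s'-\rho(a)|+|g'-h(a)|\leq5b^m\zeta_{ab^m}+e_a/4+\zeta_{ab^m}/\mu=e_{a+1}.
\]
This proves (iii).

\paragraph{Step 5: The objective.}
Choose a continuous, strictly increasing $f:\R\to\R$ with $f(0)=0$, $f(1/2)\leq1/2$, $f(1)=1$ and
\begin{equation}\label{eq:f}
f(\beta_a)-f(-\beta_a)\leq\min_{n\in J_a}\epsilon_n\quad\text{for all }a,\qquad
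f(-1/2)-f(-1)>\max_n\epsilon_n.
\end{equation}
This is possible because the thresholds are positive and bounded and, for each $k$, only finitely many $\beta_a$ exceed $2^{-k-1}$. One chooses the values $f(\pm2^{-k})$, $k\geq1$, close enough to $0$, and interpolates. Let $\varphi=f\circ\varphi_0$, so that $\varphi^*=1$.

Let $\bx^0\in\setS$. The first proposal is $X_0+\eta(\tilde\bu^1-\bu^1)$, which is a $0$-state. It is accepted, since $\varphi_0(\bx^0)<-1$.

Suppose that the algorithm reaches an $a$-state at a time in $J_{a-1}$, or at time $1$ if $a=0$. From this state, \eqref{eq:f} shows that every proposal outside $V$ is rejected. By (i), (ii) and \eqref{eq:f}, the next move occurs at a candidate $n=ab^m+r$, no later than the first good one in $J_a$. It leads to a point $\bx^n\in(B_r)_\theta$, and
\[
f(-\beta_a)-\epsilon_n\leq\varphi(\bx^n)\leq0.
\]
By (iii), $\by^{n+1}$ is an $(a+1)$-state. It is accepted, because $n+1\in J_a$ and so $\varphi(\by^{n+1})\geq f(-\beta_a)\geq-\epsilon_{n+1}$.

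This completes the induction. Every proposal satisfies $\varphi_0\leq1/2$, hence $\varphi\leq1/2$. Finally, $\varphi(\bx^n)\to0$ because $\beta_a\to0$ and $\epsilon_n\to0$.\qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

By \eqref{eq:vdc}, predicting the van der Corput sequence amounts to generating the numbers $b^{-\nu(a)}$. The next lemma does this with a smooth dynamical system.

\begin{lemma}\label{lem:tape}
Let $(z_a)_{a\geq1}$ be a sequence of vectors taking finitely many values. There are numbers $g_a\in[0,1]$ and $C^\infty$ maps $\psi_1,\psi_2,\psi_3$ defined on $\R$ such that, for all $a\geq1$,
\[
\psi_1(g_a)=g_{a+1},\qquad\psi_2(g_a)=z_a,\qquad\psi_3(g_a)=b^{-\nu(a)}.
\]
\end{lemma}

\begin{proof}
We first build a sequence of digits $(e_n)$ in which a large value of $\nu(a)$ can be read within $o(\nu(a))$ places after $a$. Given $n\geq1$, let $i=\nu(n)$. Write $n=\hat n+r$, where $\hat n$ is a multiple of $b^{b^{2i}}$ and $0\leq r<b^{b^{2i}}$. With $k=\lfloor r/b^{i+1}\rfloor$, let $e_n$ be the coefficient of $b^k$ in the base-$b$ expansion of $\min(\nu(\hat n),b^{2i+2})$.

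Let $i\geq2$ and $w_i=(2i+3)b^{i+1}$, so that $w_i\leq b^{3i+3}<b^{b^{2i}}$. Suppose that $\nu(a)\geq b^{2i}$. For $0\leq k\leq2i+2$, the index $n=a+b^i+kb^{i+1}$ satisfies $n<a+w_i$, $\nu(n)=i$ and $\hat n=a$. The digits $e_n$ at these offsets from $a$ therefore spell out $\min(\nu(a),b^{2i+2})$.

The triples $(z_a,e_a,\min(\nu(a),b^4))$ take a finite number $N$ of values. Label these values $0,2,\dots,2N-2$, let $\sigma_a$ be the label at $a$, and put
\[
g_a=\sum_{k\geq0}\sigma_{a+k}(2N)^{-k-1}.
\]
Then $2Ng_a\in[\sigma_a,\sigma_a+1]$, and these closed intervals are disjoint for distinct labels. Since $g_{a+1}=2Ng_a-\sigma_a$ and $\sigma_a$ determines $z_a$, the maps $\psi_1$ and $\psi_2$ exist. Also, if $\sigma_{a+k}\neq\sigma_{a'+k}$ for some $k<w$, then $|g_a-g_{a'}|\geq(2N)^{-w}$.

Now let $\nu(a)<\nu(a')$. If $\nu(a)<b^4$, then $\sigma_a\neq\sigma_{a'}$. Otherwise $b^{2i}\leq\nu(a)<b^{2i+2}$ for some $i\geq2$, and the numbers spelled out after $a$ and after $a'$ differ. In that case
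\[
|g_a-g_{a'}|\geq(2N)^{-w_i},\qquad|b^{-\nu(a)}-b^{-\nu(a')}|\leq b^{-b^{2i}}.
\]
Since $w_i=o(b^{2i})$, for each $q\geq1$ there is a constant $C_q$ such that
\[
|b^{-\nu(a)}-b^{-\nu(a')}|\leq C_q|g_a-g_{a'}|^q\qquad\text{for all }a,a'\geq1.
\]
So $g_a\mapsto b^{-\nu(a)}$ is well defined, and it extends to the closure of $\{g_a\}$ with the same bounds. These bounds are the hypotheses of the $C^\infty$ extension theorem of \citet{Whitney}, with all derivatives prescribed to be zero. That theorem provides $\psi_3$.
\end{proof}

\paragraph{Step 1: The times of the moves.}
Choose $k$ with $b^k\geq8d$. Let $m=t+k+1$ and $\gamma=b^{-m-2}$, and let $J_a$ be as in Lemma~\ref{lem:sep}. By the net property, at most a fraction $2db^{-k}\leq1/4$ of the points indexed by $J_a$ lie outside $[b^{-k},1-b^{-k}]^d$. Hence, for each $a\geq0$, there are consecutive indices $n_a,n_a+1\in J_a$ whose points both lie in this cube.

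For $a\geq1$, put $\tau_a=\bu^{n_a+1}-\bu^{n_a}$ and $s_a=\rho(n_{a-1}+1)$. By \eqref{eq:block} and \eqref{eq:vdc}, the vectors
\[
z_a=\big(\tau_a,\ s_{a+1}-s_a-b^{-m}\Delta(a)\big)
\]
are bounded and have entries in $b^{-m}\Z$, so they take finitely many values. Apply Lemma~\ref{lem:tape} to them. Recall that $\Delta(a)$ is an affine function of $b^{-\nu(a)}$, and note that $\rho(n_a)=s_{a+1}-\tau_{a,j}$. We obtain $C^\infty$ maps $\Phi$, $\tau$ and $w$ on $\R^2$ with
\[
\Phi(s_a,g_a)=(s_{a+1},g_{a+1}),\qquad\tau(s_a,g_a)=\tau_a,\qquad w(s_a,g_a)=\rho(n_a).
\]
After composing with smooth truncations, we may assume that they take values in $[-1,2]^2$, $[-2,2]^d$ and $[\gamma,1-\gamma]$, respectively.

\paragraph{Step 2: The trap.}
Let $i,\bp,\bq,\alpha,\beta$ be as in $(B_2)$. Since $d\geq3$, there is an index $i'\notin\{i,j\}$. Without changing $\beta$ near $q_{1:j-1}$, we may assume that it is smooth on $\R^{j-1}$, with values in a compact subinterval of $(0,1)$.

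Fix disjoint closed balls $U_p,U_q\subset(0,1)^d$ around $\bp,\bq$ on which $\varphi>l'$. Take them so small that infinitely many points of $\setX_l\cap(0,1)^d$ lie outside both, and that $\bp+\bq-U_q\subset(0,1)^d$.

Let $\eta>0$ be small. For $(s,g)\in[-1,2]^2$, let $\Theta(s,g)$ be the point of the hypersurface $x_i=\alpha(x_{-i})$ with
\[
x_j=p_j+\eta s,\qquad x_{i'}=p_{i'}+\eta g,\qquad x_r=p_r\quad\text{for }r\notin\{i,i',j\}.
\]
Then $\Theta=\bp+O(\eta)$ uniformly, so $X_a:=\Theta(s_a,g_a)$ lies in $\setX_l\cap U_p$. We regard $\Phi$, $\tau$ and $w$ as functions of $\bx$, through $s=(x_j-p_j)/\eta$ and $g=(x_{i'}-p_{i'})/\eta$. Let $\Xi=\Theta\circ\Phi$, so that $\Xi(X_a)=X_{a+1}$.

Near $U_p$, define
\begin{align*}
G_r(\bx,\bu)&=Q_\eta\big(u_r;\ q_r+p_r-\Xi_r(\bx)+\eta\,\tau(\bx)_r\big),\qquad r\neq j,\\
G_j(\bx,\bu)&=P_\eta\big(u_j;\ w(\bx),\ \beta(G_{1:j-1}(\bx,\bu))\big).
\end{align*}
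Near $U_q$, define
\[
G_r(\bx,\bu)=Q_\eta(u_r;\ p_r+q_r-x_r),\quad r\neq j,\qquad G_j(\bx,\bu)=Q_\eta(u_j;p_j).
\]
For small $\eta$, both maps are admissible and $C^\infty$. By $(B_1)$, we may also assume that $\varphi(\bx)\leq l'$ whenever $x_j\notin(\eta,1-\eta)$.

Suppose that the state at time $n_{a-1}+1$ is $X_a$, and that $\epsilon_n<l-l'$ at all later times. For $n_{a-1}+1<n<n_a$, Lemma~\ref{lem:sep} and \eqref{eq:P} give $y_j^n\notin(\eta,1-\eta)$. So $\varphi(\by^n)\leq l'$, and the proposal is rejected. At time $n_a$, the proposal $Y_a$ has coordinates
\[
Y_{a,r}=q_r+p_r-X_{a+1,r}+\eta u_r^{n_a+1}\quad(r\neq j),\qquad Y_{a,j}=\beta(Y_{a,1:j-1}).
\]
Thus $Y_a=\bq+O(\eta)$, uniformly in $a$. For small $\eta$ it lies in $\setX_l\cap U_q$, and it is accepted. The proposal at time $n_a+1$ has coordinates
\[
\eta u_r^{n_a+1}+p_r+q_r-Y_{a,r}=X_{a+1,r}\quad(r\neq j),\qquad p_j+\eta\rho(n_a+1)=X_{a+1,j}.
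\]
It equals $X_{a+1}$ and is accepted. By induction, the state stays in $\setX_l$ forever, and no proposal has a value above $l$.

\paragraph{Step 3: Entering the trap.}
Choose $a\geq1$ so large that $\epsilon_n<l-l'$ for all $n>N:=n_{a-1}+1$. Take distinct points $\xi^1,\dots,\xi^{N-1}$ of $\setX_l\cap(0,1)^d$ outside $U_p\cup U_q$, and let $\xi^N=X_a$.

For $1\leq n\leq N$, both $\bu^n$ and $\xi^n$ lie in $(0,1)^d$. So \eqref{eq:P}, used with smaller values of $\gamma$ and $\eta$, gives a $C^\infty$ admissible map, independent of $\bx$, that sends $\bu^n$ to $\xi^n$. We prescribe it on $\{\varphi\leq l'\}$ if $n=1$, and on $\{\xi^{n-1}\}$ if $n>1$.

These compact sets, together with $U_p$ and $U_q$, are disjoint. Lemma~\ref{lem:glue} gives a kernel with a positive $C^\infty$ density that realizes all the prescriptions. If $\varphi(\bx^0)\leq l'$, then $\bx^n=\by^n=\xi^n$ for $1\leq n\leq N$, and Step~2 applies from then on.\qed

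\section{Proof of Theorem \ref{thm:tame}}\label{app:tame}

We use the following facts about the dimension of definable sets \citep[Chapters~3 and~4]{vdD98}.
\begin{itemize}
\item A definable subset of $\R^p$ has dimension $p$ if and only if it has nonempty interior. Dimension is monotone, does not increase under definable maps, and for a finite union equals the largest dimension of the parts.
\item Let $A\subseteq\R^p\times\R^q$ be definable, with fibres $A_z$ for $z\in\R^p$. For each $e\geq0$ the set $A(e)=\{z:\dim A_z=e\}$ is definable, and the part of $A$ above it has dimension $\dim A(e)+e$.
\item The finite fibres of such a set $A$ have uniformly bounded cardinality.
\end{itemize}

Within a block, the inputs differ by finitely many translations. The next lemma shows that, in contrast, the jumps between blocks satisfy no definable relation.

\begin{lemma}\label{lem:jumps}
For a triangular sequence and any $k\geq1$, the set
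\[
\mathcal{T}_k=\big\{\bu^{(a+1)b^k}-\bu^{(a+1)b^k-1}:\ a\geq0,\ \bu^{ab^k}\in[0,b^{-k})^d\big\}
\]
is not contained in any definable set of dimension less than $d$.
\end{lemma}

\begin{proof}
After permuting the coordinates, we may assume that $j=1$. Call $A\subseteq\R$ \emph{$N$-rich} if $|A|\geq N$. For $d>1$, call $A\subseteq\R^{d-1}\times\R$ $N$-rich if $\{z:|A_z|\geq N\}$ is $N$-rich.

A definable set $A\subseteq\R^d$ of dimension less than $d$ is not $N$-rich for large $N$. For $d=1$, it is finite. For $d>1$ and large $N$, the set $\{z:|A_z|\geq N\}$ equals $A(1)$, which has dimension less than $d-1$, and we conclude by induction. It therefore suffices to show that $\mathcal{T}_k$ is $N$-rich for every $N$.

Let $c_i^{(p)}$ be the sum of the first $p$ columns of $C_i$. It vanishes after row $p$. We claim that, for infinitely many $p$, each of $c_2^{(p)},\dots,c_d^{(p)}$ has at least $N$ nonzero entries after row $k$.

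Fix $i\geq2$, $p\geq0$ and $r>r'\geq0$. By the net property, there is an index $n<b^{p+r+t}$ for which $u_1^n<b^{-p}$ and the first $r$ digits of $u_i^n$ take any prescribed values. Such an $n$ is a multiple of $b^p$. Hence the submatrix of $C_i$ on rows $1,\dots,r$ and columns $p+1,\dots,p+r+t$ has rank $r$. These columns are the successive differences of $c_i^{(p)},\dots,c_i^{(p+r+t)}$. So at least $r-r'$ of these $r+t+1$ vectors are nonzero on rows $r'+1,\dots,r$.

It follows that the integers $p$ for which $c_i^{(p)}$ vanishes on these rows have upper density at most $(r'+t+1)/(r+t+1)$. Choose $k=r_0<r_1<\dots<r_N$ so that this bound is less than $1/(dN)$ for each consecutive pair. A union bound over the $N$ pairs and the $d-1$ coordinates proves the claim.

Take such a $p>k$, and consider the indices $n\equiv b^{p-1}-1$ modulo $b^p$. They have the form $n=(a+1)b^k-1$. Passing from $n$ to $n+1$ adds $1$ modulo $b$ to each of the first $p$ digits. It therefore adds $c_i^{(p)}$ modulo $b$ to the digits of $u_i^n$.

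The congruence on $n$ is the same as a prescription of the first $p$ digits of $u_1^n$. By the net property, we can also prescribe the first $p$ digits of all the other coordinates. Let the first $k$ digits be those of $\bu^{b^k-1}$. Then $\bu^{ab^k}\in[0,b^{-k})^d$ by \eqref{eq:block}, and so $\bu^{n+1}-\bu^n\in\mathcal{T}_k$.

In a row where $c_i^{(p)}$ has an entry $c\in\{1,\dots,b-1\}$, the digit $0$ changes by $c$, while the digit $b-1$ changes by $c-b$. For each $i\geq2$ we can make this choice in $N$ rows, which gives $2^N$ distinct values of $u_i^{n+1}-u_i^n$. The choices for different $i$ are independent. Finally, $u_1^{n+1}-u_1^n=(1+1/b)b^{1-p}-1$ takes a different value for each $p$. Hence $\mathcal{T}_k$ is $N$-rich.
\end{proof}

Write $G=F_K^{-1}$, which is continuous and definable. Suppose that $l=\liminf_n\varphi(\bx^n)<\varphi^*$. Let $L=\setX_l$, so that $\dim L\leq d-1$.

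For $\bh\in H_k:=(0,b^{-k})^d$, let $W_k(\bh)$ be the finite input sequence $(\bu^n+\bh)_{0\leq n<b^k}$. A \emph{path} for $W_k(\bh)$ is a sequence $\xi^{-1},\xi^0,\dots,\xi^{b^k-1}$ in $L$ such that, for $0\leq n<b^k$,
\[
\varphi\big(G(\xi^{n-1},\bu^n+\bh)\big)\leq l,\qquad\xi^n\in\big\{\xi^{n-1},\,G(\xi^{n-1},\bu^n+\bh)\big\}.
\]

\paragraph{Step 1: Every $W_k(\bh)$ has a path.}
Take $N_i\to\infty$ with $\varphi(\bx^{N_i})\to l$. For each fixed $r\geq0$,
\[
\varphi(\bx^{N_i-r})\leq\varphi(\bx^{N_i})+\sum_{N_i-r<n\leq N_i}\epsilon_n.
\]
Since $\epsilon_n\to0$ and $l$ is the lower limit, it follows that $\varphi(\bx^{N_i-r})\to l$.

Let $O\subseteq H_k$ be a neighbourhood of $\bh$. The indices $n$ with $\bu^n\in O$ have bounded gaps. Each is a multiple of $b^k$, because $\rho(n)<b^{-k}$. By \eqref{eq:block}, the $b^k$ inputs starting at such an index form $W_k(\bu^n)$. Choose such indices in $[0,N_i-b^k]$, at bounded distance from $N_i$, and then let $O$ shrink to $\bh$.

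A diagonal argument gives indices $n_i$ such that $\bu^{n_i}\to\bh$ and $\varphi(\bx^{n_i+r})\to l$ for $-1\leq r<b^k$. The recursion \eqref{eq:alg} always satisfies $\varphi(\by^n)\leq\varphi(\bx^n)$. So every limit point of $(\bx^{n_i+r})_{-1\leq r<b^k}$ is a path for $W_k(\bh)$.

\paragraph{Step 2: Paths keep moving.}
This step is a form of Lemma~1 of \citet{GB17}. The function $\varphi\circ G$ is uniformly continuous, and each $G(\xi,\cdot)$ is onto. So there is an $r$ such that, for every $\xi\in\setX$, we have $\varphi(G(\xi,\cdot))>l$ on some elementary cube of side $b^{-r}$.

Let $k'\geq k\geq k_0:=t+dr$ and $\bh\in H_{k'}$. For $n<b^{k'}$, the points $\bu^n$ and $\bu^n+\bh$ lie in the same elementary cube of side $b^{-r}$. Each of these cubes contains a point indexed by $I_{a,k}$. Hence a path for $W_{k'}(\bh)$ moves at least once during every block $I_{a,k}\subseteq I_{0,k'}$.

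\paragraph{Step 3: The dimension drops.}
Consider the definable sets
\[
Z_k=\{(\bh,\xi):\ \bh\in H_k,\ \xi\text{ is the last point of a path for }W_k(\bh)\}.
\]
They are nonempty by Step~1. Fix $k\geq k_0$ for which $D=\dim Z_k$ is smallest.

Let $Y$ be the set of $(\tau,\bh,\xi)\in[-1,1]^d\times Z_k$ such that
\[
\bh+\tau\in F_K(\xi,L)+b^{-k}\Z^d.
\]
Only finitely many lattice points matter here, so $Y$ is definable. For fixed $(\bh,\xi)$, the permitted $\tau$ lie in finitely many translates of $F_K(\xi,L)$, a set of dimension at most $d-1$. Hence $\dim Y\leq D+d-1$. The definable set $\{\tau:\dim Y_\tau\geq D\}$ therefore has dimension at most $d-1$. By Lemma~\ref{lem:jumps}, there is an $a$ such that
\[
\bu^{ab^k}\in[0,b^{-k})^d\quad\text{and}\quad\dim Y_\tau<D,\qquad\text{where }\tau=\bu^{(a+1)b^k}-\bu^{(a+1)b^k-1}.
\]

Choose $k'$ with $b^{k'}\geq(a+2)b^k$. Let $\bh\in H_{k'}$ and put $\bh'=\bh+\bu^{ab^k}$. Since $\bu^{ab^k}\in b^{-k'}\Z^d$, we have $\bh'\in H_k$. By \eqref{eq:block}, the part of $W_{k'}(\bh)$ indexed by $I_{a,k}$ is $W_k(\bh')$. The inputs indexed by $I_{a+1,k}$ are all congruent to $\bh'+\tau$ modulo $b^{-k}\Z^d$.

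Take any path for $W_{k'}(\bh)$, and let $\xi$ be its position at the end of $I_{a,k}$. Then $(\bh',\xi)\in Z_k$. By Step~2 the path moves during $I_{a+1,k}$, and its first move there goes from $\xi$ to a point of $L$. Hence $(\bh',\xi)\in Y_\tau$.

The last point of the path is determined by $(\bh',\xi)$ and by the set of later times at which it moves. There are finitely many such sets, and for each of them the dependence on $(\bh',\xi)$ is definable. So $Z_{k'}$ is covered by finitely many definable images of subsets of $Y_\tau$. This gives $\dim Z_{k'}<D$, contrary to the choice of $k$. Therefore $\liminf_n\varphi(\bx^n)=\varphi^*$.\qed

\end{document}
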